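# The Exact Hull of AE-Solution Sets with Diagonal Midpoint and of Their Connected Components

Claude

*Autonomous unpublished manuscript*

**Abstract.** Chabert and Goldsztejn extended the Hansen-Bliek formula to linear interval systems whose right-hand side carries arbitrary quantifiers. Their matrix must be existentially quantified, with identity midpoint and a radius of spectral radius less than one.

We remove the restrictions on the quantifiers and on the radius. For every AE-solution set whose midpoint matrix is diagonal, we compute in polynomial time the exact hull, and also the hull of the connected component containing a given solution.

Under the original midpoint and spectral assumptions, we also determine the cost more precisely. Let $u$ be the number of columns with an off-diagonal universal entry. The hull takes $O(n^3)$ operations for fixed $u$, and $O(n^3+n^2u^2)$ operations if the quantifiers are arranged by columns. On a hereditary class of quantifier patterns, the hull problem is in NC if $u$ is bounded, and P-hard otherwise. Deciding whether the solution set is disconnected is NP-complete, already for right-quantified systems.

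## 1. Introduction

Consider a square system $\mathbf{A}x=\mathbf{b}$ with interval coefficients, and attach a quantifier $\forall$ or $\exists$ to each of them. A vector $x$ is an *AE-solution* if, for all values of the universal coefficients, some values of the existential ones make the equations hold [20]. The united, tolerable and controllable solution sets arise from three particular choices of quantifiers. We write $\Sigma$ for the set of AE-solutions and $\square\Sigma$ for its *interval hull*, the least box containing it.

Computing $\square\Sigma$ is NP-hard even when all quantifiers are existential (see the survey [11]). The best known exception consists of the systems with $\operatorname{mid}\mathbf{A}=I$ and $\rho(\operatorname{rad}\mathbf{A})<1$, which arise from preconditioning. For their united solution sets, Hansen [9] and Bliek [2] found an explicit hull. Rohn [17] reduced its cost to one matrix inversion, and Ning and Kearfott [15] and Neumaier [14] obtained enclosures of the same type for H-matrices.

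The closest work to ours is that of Chabert and Goldsztejn [3]. They treat *right-quantified* systems, in which $\mathbf{b}$ has arbitrary quantifiers while $\mathbf{A}$ stays existential. They doubt that the method extends to all AE-solution sets, since it depends on the sign of the radius matrix. They also leave open two questions: quantifiers arranged by columns, and the hulls of the connected components.

Less is available when $\mathbf{A}$ has universal entries. The tolerable solution set is a convex polyhedron [18], so linear programming gives its hull. For mixed quantifiers, the polynomial methods we know of [7], [16], [20] give enclosures that need not be sharp. Exact bounds come from decomposition into orthants, whose cost is exponential in the number of uncertain columns [10].

**EXAMPLE 1.1.** The system
$$
\begin{pmatrix}1&[-0.5,0.5]^{\forall}\\ [-0.5,0.5]^{\exists}&1\end{pmatrix}x=
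\begin{pmatrix}[-5,7]^{\exists}\\ [1,3]^{\forall}\end{pmatrix}
$$
is not right-quantified, and its solution set has two connected components. We compute their hulls in Section 7.

In this paper we obtain the exact hull in polynomial time whenever the midpoint is diagonal, for any quantifiers and any radii. The approach of [2], [3], [9] compares extreme points of different orthants, and this is where positivity is needed. We compare whole polyhedra instead. Once reflected into the nonnegative orthant, the pieces of $\Sigma$ are ordered by inclusion, whatever the quantifiers. The same order describes the connected components.

We then answer the question on columns, and show in what sense the doubt expressed in [3] is justified. Among hereditary classes of quantifier patterns, and unless NC = P, a formula of Hansen-Bliek type exists exactly when the off-diagonal universal entries occupy a bounded number of columns.

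## 2. Main Result

We first fix the notation. Put $D:=\operatorname{mid}\mathbf{A}$ and $b:=\operatorname{mid}\mathbf{b}$. Define the *signed radii* $\Delta$ and $\delta$ by
$$
\Delta_{ij}:=\pm\operatorname{rad}\mathbf{A}_{ij},\qquad \delta_i:=\pm\operatorname{rad}\mathbf{b}_i,
$$
with the sign $+$ for an existential coefficient and $-$ for a universal one.

Throughout, $D$ is diagonal. Changing the signs of some equations and unknowns, we assume that
$$
D\ge 0\qquad\text{and}\qquad b\ge 0 .
$$
This affects neither $\Delta$ nor $\delta$, and it preserves the property $D=I$.

For $B\subseteq[1..n]$, let $Q_B$ be the diagonal matrix with entries $-1$ on $B$ and $+1$ elsewhere. Define
$$
P_B:=\{y\ge0 \mid |Dy-Q_Bb|\le\Delta y+\delta\},\qquad
\mathbf{r}_k(B):=\{y_k\mid y\in P_B\}.
$$
The polyhedron $P_B$ is given by $3n$ linear inequalities. The *range* $\mathbf{r}_k(B)$ is therefore a closed interval, possibly empty or unbounded, found by two linear programs.

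The *root* of a solution $x$ is the set returned by the following scheme:

> $B:=\{i\mid x_i<0\}$
> **while** some $i\in B$ satisfies $0\in\mathbf{r}_i(B)$ **do** $B:=B\setminus\{i\}$
> **return** $B$

**THEOREM 2.1 (Exact hulls).** *Let $\operatorname{mid}\mathbf{A}$ be diagonal, with arbitrary radii and arbitrary quantifiers in $\mathbf{A}$ and $\mathbf{b}$.*

*(i) $\Sigma$ is empty iff $P_\emptyset$ is empty. The projection of $\Sigma$ on the $k$th axis is*
$$
\mathbf{r}_k(\emptyset)\ \cup\ -\mathbf{r}_k(\{k\}).
$$

*(ii) The root does not depend on the choices made in the scheme. Two solutions lie in the same connected component iff they have the same root. The projection on the $k$th axis of the component with root $R$ is*
$$
\begin{cases}
-\mathbf{r}_k(R)&\text{if }k\in R,\\
\mathbf{r}_k(R)&\text{if }k\notin R\text{ and }0\notin\mathbf{r}_k(R),\\
\mathbf{r}_k(R)\cup-\mathbf{r}_k(R\cup\{k\})&\text{if }k\notin R\text{ and }0\in\mathbf{r}_k(R).
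\end{cases}
$$

*Thus $\square\Sigma$ needs $2n$ ranges, and the hull of the component of a given solution needs $O(n^2)$ ranges. For rational data, both are computable in polynomial time.*

The last assertion uses the polynomiality of linear programming [12]. Strongly polynomial algorithms for linear programming have recently been announced (see [23] and its references). They would make these computations strongly polynomial, but we do not rely on them.

The next theorem avoids general linear programming. Let
$$
U:=\{j\mid \Delta_{ij}<0\text{ for some }i\ne j\},\qquad u:=|U|.
$$
We call the system *column-wise quantified* if $\Delta_{ij}\le0$ for all $j\in U$ and $i\neq j$. Neither definition constrains the quantifiers on the diagonal or in $\mathbf{b}$.

**THEOREM 2.2 (Direct methods).** *Let $\operatorname{mid}\mathbf{A}=I$ and $\rho(\operatorname{rad}\mathbf{A})<1$.*

*(i) For each fixed $u$, $\square\Sigma$ is computable in $O(n^3)$ arithmetic operations and comparisons.*

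*(ii) If the system is column-wise quantified, $\square\Sigma$ is computable in $O(n^3+n^2u^2)$ such operations, with an absolute constant.*

The systems of [3] all have $u=0$.

The formulas of [2], [3], [9] use a bounded number of successive inversions, products, comparisons, and extrema of polynomially many terms. Any such formula can be evaluated in the parallel complexity class NC [1], [8]. P-hardness therefore excludes such a formula, unless NC = P.

A *pattern* is a square matrix with entries in $\{\forall,\exists\}$, prescribing the quantifiers of $\mathbf{A}$. Its *width* is the number of columns with an off-diagonal $\forall$. A class of patterns is *hereditary* if it is closed under principal submatrices and under simultaneous permutations of rows and columns.

**THEOREM 2.3 (Dichotomy).** *Fix a hereditary class $\mathcal C$. Consider the rational systems with $\operatorname{mid}\mathbf{A}=I$, $\rho(\operatorname{rad}\mathbf{A})<1$, pattern in $\mathcal C$, and arbitrary quantifiers in $\mathbf{b}$.*

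*(i) If the widths in $\mathcal C$ are bounded, $\square\Sigma$ is computable in NC.*

*(ii) Otherwise, deciding for a given $k$ whether some solution has $x_k\le1$ is P-hard under logarithmic-space reductions, even for nilpotent $\operatorname{rad}\mathbf{A}$.*

Finally, Theorem 2.1 handles one component at a time, and this cannot be avoided.

**THEOREM 2.4 (All components).** *For rational systems with diagonal midpoint, deciding whether $\Sigma$ has more than one connected component is NP-complete, and counting the components is #P-complete. Hardness holds already for right-quantified systems with $\operatorname{mid}\mathbf{A}=I$, $(\operatorname{rad}\mathbf{A})^2=0$ and a single universal quantifier.*

In particular, unless P = NP, the hulls of all components cannot be listed in time polynomial in the input size and the number of components.

Theorem 2.1 is proved in Sections 3 and 4. Section 5 proves Theorems 2.2 and 2.3(i), and Section 6 contains the hardness proofs.

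## 3. Preliminary Results

We use the known extension of the Oettli-Prager inequality to AE-solutions (see [20] and [19, Theorem 4]). It holds for any midpoint matrix $D$.

**PROPOSITION 3.1.** $\;x\in\Sigma\iff|Dx-b|\le\Delta|x|+\delta$.

Let $\Sigma_B$ be the part of $\Sigma$ in the orthant $\{x\mid Q_Bx\ge0\}$. Since $D$ is diagonal, the substitution $x=Q_By$ gives
$$
\Sigma_B=Q_BP_B. \tag{3.1}
$$

**LEMMA 3.1 (Nested orthants).**

*(i) If $B'\subseteq B$, then $P_B\subseteq P_{B'}$.*

*(ii) If $y\in P_B$ and $y_i=0$, then $y\in P_{B\cup\{i\}}$.*

*Proof.* The right side $\Delta y+\delta$ does not depend on $B$. Row $i$ of the left side is $D_{ii}y_i+b_i$ if $i\in B$, and $|D_{ii}y_i-b_i|$ otherwise. The second number never exceeds the first, and they are equal when $y_i=0$. □

The lemma uses no property of $\Delta$ or $\delta$.

*Proof of Theorem 2.1(i).* Let $x\in\Sigma$ and $B:=\{i\mid x_i<0\}$. By (3.1) and Lemma 3.1, $|x|\in P_B\subseteq P_\emptyset$. If $x_k\ge0$, this gives $x_k\in\mathbf{r}_k(\emptyset)$. If $x_k<0$, then $P_B\subseteq P_{\{k\}}$, so $-x_k\in\mathbf{r}_k(\{k\})$. Conversely, $P_\emptyset$ and $Q_{\{k\}}P_{\{k\}}$ are subsets of $\Sigma$. □

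## 4. Connected Components

Call $B$ *feasible* if $P_B\ne\emptyset$. An index $i\in B$ is *removable* from $B$ if $0\in\mathbf{r}_i(B)$. A *root* is a feasible set without removable index. By Lemma 3.1,
$$
i\text{ removable from }B,\quad i\in B'\subseteq B\quad\Longrightarrow\quad i\text{ removable from }B'. \tag{4.1}
$$

**LEMMA 4.1.** *All maximal sequences of removals from a feasible set $B$ end at the same root, denoted by $\operatorname{root}(B)$.*

*Proof.* This is the usual diamond argument, by induction on $|B|$. There is nothing to prove if $B$ is a root. Otherwise, let two sequences begin with $i$ and $j$. By induction they end at $\operatorname{root}(B\setminus\{i\})$ and $\operatorname{root}(B\setminus\{j\})$. If $i\ne j$, then (4.1) shows that both equal $\operatorname{root}(B\setminus\{i,j\})$. □

**PROPOSITION 4.1.** *For feasible $B$ and $B'$, the pieces $\Sigma_B$ and $\Sigma_{B'}$ lie in the same connected component iff $\operatorname{root}(B)=\operatorname{root}(B')$.*

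*Proof.* The set $\Sigma$ is a finite union of closed convex pieces. Two nonempty pieces thus lie in the same component iff they are linked by a chain of pieces in which consecutive members meet.

Let $i$ be removable from $B$, and take $y\in P_B$ with $y_i=0$. The point $Q_By=Q_{B\setminus\{i\}}y$ belongs to $\Sigma_B$ and to $\Sigma_{B\setminus\{i\}}$. Hence $\Sigma_B$ lies in the component of $\Sigma_{\operatorname{root}(B)}$.

Conversely, let $x\in\Sigma_B\cap\Sigma_{B'}$. Then $|x|$ belongs to $P_B$ and vanishes on $B\setminus B'$. By (4.1), the indices of $B\setminus B'$ can be removed one after another, so $\operatorname{root}(B)=\operatorname{root}(B\cap B')$. The same holds for $B'$. The root is therefore constant along any chain. □

*Proof of Theorem 2.1(ii).* Only the projections remain to be determined. The component with root $R$ is the union of the $\Sigma_B$ with $\operatorname{root}(B)=R$. Each such $B$ contains $R$, so $P_B\subseteq P_R$, and $R$ is one of these sets.

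If $k\in R$, all these sets contain $k$, and the projection is $-\mathbf{r}_k(R)$.

Let $k\notin R$. The sets $B$ that avoid $k$ contribute exactly $\mathbf{r}_k(R)$. If some $B$ with root $R$ contains $k$, then $k$ is removed at some stage from a set $B'\supseteq R$. This forces $0\in\mathbf{r}_k(B')\subseteq\mathbf{r}_k(R)$, which settles the second case.

Finally, let $k\notin R$ and $0\in\mathbf{r}_k(R)$. By Lemma 3.1(ii), $k$ is removable from $R\cup\{k\}$, so this set has root $R$. Every $B\ni k$ with root $R$ satisfies $P_B\subseteq P_{R\cup\{k\}}$. These sets therefore contribute exactly $-\mathbf{r}_k(R\cup\{k\})$.

The scheme evaluates at most $n(n+1)/2$ ranges, and the projections need at most $2n$ more. □

## 5. Direct Computation of the Ranges

In this section $D=I$ and $\rho(|\Delta|)<1$. We fix $B$ and $k$ and compute $\mathbf{r}_k(B)$. Every $y\in P_B$ satisfies $y\le(I-|\Delta|)^{-1}(b+|\delta|)$, so $P_B$ is bounded.

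### 5.1. Reversing the Universal Columns

Put
$$
v:=Q_Uy,\qquad G:=\Delta Q_U,\qquad L:=I-G,\qquad p:=Q_UQ_Bb+\delta,\qquad q:=Q_UQ_Bb-\delta.
$$
Since $|y-Q_Bb|=|v-Q_UQ_Bb|$ and $\Delta y=Gv$, the condition $y\in P_B$ becomes
$$
\begin{aligned}
Lv&\le p, &&(a)\\
(I+G)v&\ge q, &&(b)\\
v_i&\ge0\quad(i\notin U), &&(c)\\
v_i&\le0\quad(i\in U). &&(d)
\end{aligned}\tag{5.1}
$$
We call such a vector $v$ *admissible*.

The diagonal entries of $G$ lie in $(-1,1)$. Its off-diagonal entries are nonnegative in the columns outside $U$. For a column-wise quantified system, they are nonnegative in all columns.

Every principal submatrix of $G$ has spectral radius less than one, so every principal submatrix of $L$ is regular. By Jacobi's identity for complementary minors, the same holds for $M:=L^{-1}$. The matrix $M$ depends on neither $B$ nor $k$, and is computed once in $O(n^3)$ operations.

For a nonempty set $K\subseteq[1..n]$ with complement $F$, and for $t\in\mathbb R^K$, let $v^K(t)$ be the unique vector with $v_K=t$ and $(Lv)_F=p_F$. Explicitly,
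$$
v^K(t)=Mp-M_{:,K}\,s,\qquad s:=(M_{KK})^{-1}\big((Mp)_K-t\big). \tag{5.2}
$$
The vector $p-Lv^K(t)$ equals $s$ on $K$ and zero on $F$. Moreover, $(I+G)v=2v-Lv$. Thus (5.1) can be evaluated at $v^K(t)$ without any further matrix product.

**LEMMA 5.1 (Comparison).** *Let $(Ld)_F\ge0$. Then $d\ge0$ in each of the following cases:*

*(i) $U\subseteq K$ and $d_K=0$;*

*(ii) the system is column-wise quantified and $d_K\ge0$.*

*Proof.* In both cases $H:=I+G_{FF}$ is nonnegative, and $\rho(H)<2$. Hence $L_{FF}=2I-H$ has a nonnegative inverse. In both cases also $G_{FK}d_K\ge0$, so
$$
L_{FF}d_F=(Ld)_F+G_{FK}d_K\ge0 .
$$
It follows that $d_F\ge0$. □

### 5.2. Few Universal Columns

**PROPOSITION 5.1.** *Let $K:=U\cup\{k\}$. If $v$ is admissible, so is $v^K(v_K)$.*

*Proof.* Put $w:=v^K(v_K)$ and $d:=w-v$. Then $d_K=0$ and $(Ld)_F\ge0$, so $d\ge0$ by Lemma 5.1(i). The columns of $I+G$ indexed by $F$ are nonnegative, and $d$ is supported on $F$. Therefore $(I+G)d\ge0$ and $(Ld)_K=-G_{KF}d_F\le0$. Together with $(Lw)_F=p_F$, this proves (a) and (b) for $w$. Condition (c) follows from $w\ge v$, and (d) from $w_U=v_U$. □

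*Proof of Theorems 2.2(i) and 2.3(i).* By Proposition 5.1, $\mathbf{r}_k(B)$ is, up to sign, the range of $t_k$ on the polytope
$$
\{t\in\mathbb R^K\mid v^K(t)\text{ is admissible}\}.
$$
This polytope has at most $u+1$ variables and $3n$ inequalities. For fixed $u$, (5.2) gives the inequalities in $O(n^2)$ operations. A linear program in fixed dimension takes a number of operations linear in the number of constraints [13]. The $2n$ ranges of Theorem 2.1(i) therefore cost $O(n^3)$.

For the parallel bound, note that $u$ is at most the width of the pattern, and that rational matrix inversion is in NC [1]. The polytope has at most $(3n)^{u+1}$ candidate vertices, each given by a linear system of bounded order. All candidates can be computed and tested independently, and the range is spanned by those that pass. □

### 5.3. Column-Wise Quantifiers

Now assume that the system is column-wise quantified. For $S\subseteq U\setminus\{k\}$, define the *support line*
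$$
\ell_S(\tau):=v^{S\cup\{k\}}(t),\qquad\text{where }t_k=\tau\text{ and }t_S=0 .
$$
For a right-quantified system the only choice is $S=\emptyset$, which gives the support line of [3]. We show that at most $u+1$ lines suffice in general. The construction is a parametric form of Chandrasekaran's method for Z-matrices [4], and rests on the least-element principle of [5].

By Lemma 5.1(ii), $\ell_S(\tau)$ is nondecreasing in $\tau$. For $i\in S$, put
$$
g_{S,i}(\tau):=\big(L\ell_S(\tau)-p\big)_i .
$$
The $i$th component of $\ell_S$ is zero, and $L$ has nonpositive off-diagonal entries. Hence $g_{S,i}$ is affine and nonincreasing. There is thus a threshold $\theta_{S,i}\in[-\infty,+\infty]$ such that
$$
g_{S,i}(\tau)>0\iff\tau<\theta_{S,i}.
$$
Start with $S_0:=U\setminus\{k\}$. As long as $S_m$ is nonempty, obtain $S_{m+1}$ by deleting an index $i\in S_m$ with the largest threshold $\theta_{S_m,i}$. This gives at most $u+1$ sets, the last one empty.

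**PROPOSITION 5.2.** *If $v$ is admissible, then $\ell_{S_m}(v_k)$ is admissible for some $m$.*

*Proof.* Put $\tau:=v_k$. Let $m$ be the first index such that $g_{S_m,i}(\tau)\le0$ for all $i\in S_m$. It exists because the last set is empty. Put $w:=\ell_{S_m}(\tau)$.

Let $l<m$. Some threshold of $S_l$ exceeds $\tau$, hence so does the largest. The deleted index $i$ therefore satisfies $g_{S_l,i}(\tau)>0$. The difference $\ell_{S_l}(\tau)-\ell_{S_{l+1}}(\tau)$ vanishes on $S_{l+1}\cup\{k\}$. Outside this set, its image under $L$ is zero except for a positive entry at $i$. By Lemma 5.1(ii), the difference is nonnegative.

Consequently $w\le\ell_{S_0}(\tau)$, which gives $w_i\le0$ for $i\in U\setminus\{k\}$. As $w_k=v_k$, condition (d) holds for $w$.

Next, $w-v$ is zero at $k$, and nonnegative on $S_m$ because $v$ satisfies (d). Outside $S_m\cup\{k\}$, we have $L(w-v)\ge0$. Lemma 5.1(ii) gives $w\ge v$. Since $I+G\ge0$, conditions (b) and (c) follow.

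It remains to check (a). The rows outside $S_m\cup\{k\}$ hold with equality. The rows in $S_m$ hold by the choice of $m$. In row $k$, the relations $w\ge v$ and $w_k=v_k$ give $(Lw)_k\le(Lv)_k\le p_k$. □

*Proof of Theorem 2.2(ii).* On each support line, (5.1) consists of $3n$ inequalities in $\tau$ and defines an interval. By Proposition 5.2, the union of these intervals is $\mathbf{r}_k(B)$, up to sign.

The vector $Mp$ costs $O(n^2)$ operations, and the first inverse in (5.2) costs $O((u+1)^3)$. If $N=(M_{KK})^{-1}$ and $K'=K\setminus\{i\}$, then
$$
(M_{K'K'})^{-1}=N_{K'K'}-N_{K'i}N_{iK'}/N_{ii},
$$
where $N_{ii}\ne0$ because the principal minors of $M$ are nonzero. Each line, with its thresholds and its interval, thus costs $O(n(u+1))$. One range costs $O(n^2+nu^2)$, and $2n$ ranges are needed. □

## 6. Limits of the Method

### 6.1. Unbounded Width

We reduce from the circuit value problem. It is P-complete for circuits of binary NAND gates listed in topological order [8]. Let the circuit have $m$ nodes, inputs included, and let $o$ be its output. For each node $g$, the variables $z_g$ and $z_{\bar g}$ will represent its value and the complement of its value.

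**LEMMA 6.1.** *The circuit value problem reduces in logarithmic space to the question of Theorem 2.3(ii), for systems with $D=I$ in which $\Delta$ is nonpositive and strictly lower triangular.*

*Proof.* The two variables of an input are constants. For a gate $g$ with arguments $e$ and $f$, use an auxiliary variable $z_{g'}$ and put
$$
z_{\bar g}=\max\{0,z_e+z_f-1\},\qquad
z_{g'}=\max\{0,z_e+z_{\bar f}-1\},\qquad
z_g=z_{\bar e}+z_{g'} .
$$
These equations produce the correct Boolean values. Append a last variable $z_n=1+z_{\bar o}$.

Altogether we have $z=\max\{0,\gamma+Wz\}$, where $W\ge0$ is strictly lower triangular and $\gamma_i\le1$. All entries of $z$ and $Wz$ are at most 2.

Take $\Delta:=-W$ and existential right-hand sides $\mathbf{b}_i:=[\gamma_i,4]$. By Proposition 3.1, the solutions are described by
$$
\gamma_i+(W|x|)_i\le x_i\le4-(W|x|)_i\qquad(1\le i\le n).
$$
The vector $z$ is a solution. By induction on $i$, every solution satisfies $|x|\ge z$, and hence $x_n\ge1+z_{\bar o}$. A solution with $x_n\le1$ thus exists iff the output is true. □

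The second encoding is a positive linear program, in the spirit of Trevisan and Xhafa [21].

**LEMMA 6.2.** *A nonnegative integer matrix $C$ can be constructed in logarithmic space such that the output is true iff some $z\in[0,1]^{2m}$ satisfies*
$$
(Cz)_l\ge1\ \text{ for all }l,\qquad \sum_a z_a\le m. \tag{6.1}
$$

*Proof.* Impose $z_g+z_{\bar g}\ge1$ for every node. For an input $g$, impose $z_g\ge1$ or $z_{\bar g}\ge1$ according to its value. For a gate $g$ with arguments $e$ and $f$, impose
$$
z_g+z_e\ge1,\qquad z_g+z_f\ge1,\qquad z_{\bar g}+z_{\bar e}+z_{\bar f}\ge1 .
$$
The correct Boolean values satisfy these inequalities and have sum $m$. Conversely, the bound on the sum forces $z_g+z_{\bar g}=1$ for all $g$. Induction along the circuit then forces the correct values. Finally, add the inequality $z_o\ge1$. □

*Proof of Theorem 2.3(ii).* A pattern of width $w$ contains distinct columns $j_1,\dots,j_w$ and rows $h_a\ne j_a$ such that each entry $(h_a,j_a)$ is universal. For $a<c$, color the pair $\{a,c\}$ by the following data: which of the indices $j_a,h_a,j_c,h_c$ coincide, and the quantifiers of all entries whose row and column are among them.

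There are finitely many colors, and the widths are unbounded. By Ramsey's theorem, there is one color such that, for every $s$, some pattern of $\mathcal C$ contains $s$ pairs $(j_a,h_a)$ that are homogeneous in this color. Fix that color.

Let $s\ge3$. The color and $s$ determine the principal subpattern on the indices $j_a,h_a$ with $a\le s$, up to permutation. This subpattern belongs to $\mathcal C$ and can be written down in logarithmic space.

No $j_a$ equals any $h_c$. Indeed, homogeneity would otherwise give $j_1=h_3=j_2$ or $j_2=h_1=j_3$. The $h_a$ are either all equal or all distinct. Entries that we do not use below receive radius zero, so their quantifiers do not matter. Unused rows read $x_i=0$.

*Case 1: the entries $(j_c,j_a)$ with $a<c$ are universal.* Place the system of Lemma 6.1 on the indices $j_1,\dots,j_s$.

*Case 2: these entries are existential.* Let $s$ be $2m$ plus the number of rows of the matrix $C$ of Lemma 6.2. We specify each row of the system by its inequality in Proposition 3.1. The sign of $\delta_i$ then determines the quantifier of $\mathbf{b}_i$.

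For $a\le2m$, row $j_a$ is $|x_{j_a}-\frac12|\le\frac12$. Thus $z_a:=x_{j_a}$ ranges over $[0,1]$. Row $j_{2m+l}$ is
$$
|x_{j_{2m+l}}|\le\sum_{a\le2m}C_{la}|x_{j_a}|-1 .
$$
It uses existential entries only, and can be satisfied iff $(Cz)_l\ge1$.

It remains to encode the bound on the sum. If all $h_a$ equal one index $h$, use the row
$$
|x_h|\le m-\sum_{a\le2m}|x_{j_a}| .
$$
If the $h_a$ are distinct, let $\varepsilon=+1$ or $-1$ according as the entries $(h_c,h_a)$ with $a<c$ are existential or universal. Use the rows
$$
|x_{h_a}-1|\le1-|x_{j_a}|\quad(a\le2m),\qquad
|x_{h_{2m+1}}|\le\varepsilon\sum_{a\le2m}\big(|x_{h_a}|-1\big)-m .
$$
Here $x_{h_a}$ ranges over $[z_a,2-z_a]$, so the largest value of $\varepsilon(|x_{h_a}|-1)$ is $1-z_a$ for either sign $\varepsilon$. These rows can therefore be satisfied iff $\sum_a(1-z_a)\ge m$, that is, iff $\sum_a z_a\le m$.

In Case 2, then, $\Sigma$ is nonempty iff (6.1) is solvable, and every solution has $x_{j_1}\le1$. In both cases the directed graph of $\Delta$ is acyclic, so $\operatorname{rad}\mathbf{A}$ is nilpotent. □

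### 6.2. The Number of Components

*Proof of Theorem 2.4.* By Proposition 4.1, the components correspond bijectively to the roots. Whether a given set is a root can be tested in polynomial time. Hence counting is in #P, and two distinct roots certify that $\Sigma$ is disconnected.

Let $a_1,\dots,a_N$ and $T$ be positive integers with $T\le\sum_j a_j$. Put $n:=N+1$ and $\kappa:=\sum_j(a_j+1)-T$. Consider the system
$$
x_j=[-1,a_j+1]^{\exists}\quad(j\le N),\qquad
\sum_{j\le N}[-1,1]^{\exists}\,x_j+x_n=[-\kappa,\kappa]^{\forall}.
$$
It has the form stated in the theorem. The polyhedron $P_B$ is given by $y\ge0$ and
$$
y_j\le a_j+1\quad(j\le N,\ j\notin B),\qquad
y_j\le1\quad(j\le N,\ j\in B),\qquad
y_n\le\sum_{j\le N}y_j-\kappa .
$$

Write $a(B)$ for the sum of the $a_j$ with $j\in B$ and $j\le N$. The set $B$ is feasible iff $a(B)\le T$. The index $n$ is removable from every feasible set containing it. An index $j\le N$ in $B$ is removable iff $a(B)+1\le T$.

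The roots are therefore the empty set and the sets $B\subseteq[1..N]$ with $a(B)=T$. So the number of components is one more than the number of solutions of this subset sum instance.

Subset sum is NP-complete [6]. Counting its solutions is #P-hard, since it includes counting perfect matchings [22]. To see this, give the edge $\{i,j\}$ the weight $\beta^i+\beta^j$, with an integer $\beta$ larger than the number of edges, and take $T=\sum_i\beta^i$. □

## 7. Application

We return to Example 1.1. Its solutions are described by
$$
|x_1-1|\le6-\tfrac12|x_2|,\qquad |x_2-2|\le\tfrac12|x_1|-1 .
$$
The system is column-wise quantified, with $U=\{2\}$.

Take $B=\emptyset$ and $k=1$. The two support lines are $\ell_{\{2\}}(\tau)=(\tau,0)$ and $\ell_\emptyset(\tau)=(\tau,\tau/2-3)$. They are admissible for $\tau\in[6,7]$ and $\tau\in[2,6]$ respectively. Both lines are thus needed to obtain $\mathbf{r}_1(\emptyset)=[2,7]$. Table 1 lists all the ranges.

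*Table 1.*

| $B$ | $\mathbf{r}_1(B)$ | $\mathbf{r}_2(B)$ | root |
|---|---|---|---|
| $\emptyset$ | $[2,7]$ | $[0,18/5]$ | $\emptyset$ |
| $\{1\}$ | $[2,14/3]$ | $[2/3,14/5]$ | $\{1\}$ |
| $\{2\}$ | $[6,7]$ | $[0,2/5]$ | $\emptyset$ |
| $\{1,2\}$ | empty | empty | none |

Theorem 2.1 gives $\square\Sigma=[-14/3,7]\times[-2/5,18/5]$. The two components have the hulls
$$
[2,7]\times[-2/5,18/5]\qquad\text{and}\qquad[-14/3,-2]\times[2/3,14/5].
$$
For comparison, fixing the universal matrix entry at its midpoint gives a right-quantified relaxation. Its hull is the larger box $[-5,7]\times[-1/2,9/2]$.

The results also apply after preconditioning. If a system has an arbitrary regular midpoint $D$, Proposition 3.1 implies that its solutions satisfy
$$
|x-D^{-1}b|\le|D^{-1}|\,\Delta\,|x|+|D^{-1}|\,\delta .
$$
This inequality describes an AE-solution set with identity midpoint, whose hull encloses the original set. A nonnegative or nonpositive column of $\Delta$ keeps its sign under this step. Quantifiers that are constant on whole columns therefore remain so.

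## 8. Discussion

For a diagonal midpoint, neither universal entries nor large radii prevent the exact hull from being computed in polynomial time. Under the assumptions $\operatorname{mid}\mathbf{A}=I$ and $\rho(\operatorname{rad}\mathbf{A})<1$, the quantifiers decide instead whether the hull has a closed form. The relevant parameter is the number of columns containing an off-diagonal universal entry. Rows behave differently: by Case 2 in Section 6.1, a single universal row already makes the problem P-hard.

For a non-diagonal midpoint, we obtain the hull of the preconditioned system, which is in general only an enclosure of the original solution set. Our operation counts also assume exact arithmetic. It would be useful to have a verified floating-point version, to remove the spectral assumption from Theorem 2.2, and to know whether $O(n^3)$ operations suffice for all column-wise quantified systems.
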